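# THE WORST-CASE ACCURACY OF THE DUAL BOUND FOR ORTHOGONAL PROCRUSTES ROTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal Procrustes problem asks for rotations of $m$ matrices with $k$ columns that maximize the sum of their pairwise inner products. Shapiro and Botha bounded this maximum by minimizing a sum of eigenvalues, and showed that the bound is exact under an eigenvalue gap condition. This paper determines asymptotically the largest possible ratio of their bound to the maximum, over all data with any number of rows. As $m\to\infty$, uniformly in $k$, this ratio equals $(2+2\cosh\theta)(1+O(\log\log m/\log m))$, where $2k(\sinh\theta-\theta)=\log m$. In particular it is of order $1+(\log m)/k$, and it tends to $4$ when $m\to\infty$ and $\log m=o(k)$. A randomized rounding procedure achieves the same asymptotic guarantee in expectation.

**Key words.** orthogonal rotation, duality gap, semidefinite relaxation, Grothendieck inequality, largest eigenvalue, randomized rounding

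**AMS subject classifications.** 15A45, 60B20, 90C22

## 1. Introduction

Given real $n\times k$ matrices $A_1,\dots,A_m$, $m\ge2$, the orthogonal Procrustes problem is to choose orthogonal $k\times k$ matrices $Y_1,\dots,Y_m$ that bring the matrices $A_iY_i$ as close together as possible in the least-squares sense. This amounts to computing the maximum $g^*$ of

$$g(Y_1,\dots,Y_m)=\sum_{i<j}\operatorname{tr}Y_i^TA_i^TA_jY_j .$$

Ten Berge [14] gave an ascent algorithm and an upper bound $d^*$ for $g^*$. Shapiro and Botha [12] introduced a dual bound $l^*$ and proved that $g^*\le l^*\le d^*$. They also proved that $l^*=g^*$ if the $k$th and $(k+1)$st eigenvalues of a certain matrix are distinct at a dual minimizer. In their experiments this condition often failed, although the bound remained good. The question is how large $l^*/g^*$ can be when no condition is imposed.

The bound $l^*$ is the value of a semidefinite relaxation. Nemirovski [10] proved that the relaxation is accurate within a factor $O((n+k)^{1/3}+\log m)$, and So [13] reduced the factor to $O(\log(n+k+m))$; see the account in [9, §1.1.3]. Constant factors are known for the shifted objective $g+\frac12\sum_i\operatorname{tr}A_i^TA_i$. They are due to Naor, Regev, and Vidick [9] and, with a matching integrality gap, to Bandeira, Kennedy, and Singer [2]. The shift can be arbitrarily large compared with $g^*$, so these constants do not apply to $g$.

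For $k=1$ the worst ratio is the Grothendieck constant of the complete graph. It is of order $\log m$ [11], [5], [1], and Wu and Yang [15] recently showed that it is asymptotic to $\log m$. For the related problem with scalar coefficients and unit vectors in $\mathbb R^k$ as variables, an upper bound of order $1+(\log m)/k$ follows from [4].

We determine the worst ratio for the Procrustes problem, including its leading constant, as $m\to\infty$ and uniformly in $k$. It is asymptotic to $(\log m)/k$ when $k=o(\log m)$ and tends to $4$ when $\log m=o(k)$. An explicit function describes the transition. Thus the worst case improves as $k$ grows, and the logarithmic loss in [10], [13] disappears once $k$ is of order $\log m$. The case $k=1$ is that of [15]; our contribution concerns $k\ge2$, including $k$ growing with $m$ at any rate.

## 2. The dual bound and its accuracy

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Logarithms are natural. The notation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. All constants, and all thresholds implied by "large $m$," are independent of $k$.

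Let $S$ be the symmetric $mk\times mk$ matrix with blocks $S_{ij}=A_i^TA_j$ for $i\ne j$ and $S_{ii}=0$. We identify a family $Y_1,\dots,Y_m$ with the matrix $Y=(Y_1^T,\dots,Y_m^T)^T$, so that $2g(Y)=\operatorname{tr}Y^TSY$. For symmetric $X=\operatorname{diag}(X_1,\dots,X_m)$, let $\lambda_1(X)\ge\dots\ge\lambda_{mk}(X)$ be the eigenvalues of $S+X$. The bound of [12] is

$$l^*=\inf_X l(X),\qquad l(X)=\frac12\Big[m\sum_{i=1}^k\lambda_i(X)-\operatorname{tr}X\Big].$$

Let $K(m,k)$ be the least constant such that

$$l^*\le K(m,k)\,g^*$$

for every $n$ and all $n\times k$ matrices $A_1,\dots,A_m$.

For $x=2+2\cosh\theta$, $\theta\ge0$, put

$$\Phi(x)=\int_4^x\sqrt{1-4/t}\,dt=2(\sinh\theta-\theta).\tag{1}$$

This function is increasing and convex on $[4,\infty)$, with $\Phi(4)=0$. Define $\kappa=\kappa(m,k)>4$ by

$$k\,\Phi(\kappa)=\log m .$$

Since $(x-8)/\sqrt2\le\Phi(x)\le x-4$, we have

$$4+\frac{\log m}{k}\le\kappa\le8+\sqrt2\,\frac{\log m}{k}.\tag{2}$$

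**THEOREM 1.** *There are absolute constants $c$ and $m_0$ such that, for all $m\ge m_0$ and all $k\ge1$,*

$$\Big(1-c\,\frac{\log\log m}{\log m}\Big)\kappa(m,k)\le K(m,k)\le\Big(1+c\,\frac{\log\log m}{\log m}\Big)\kappa(m,k).\tag{3}$$

The upper estimate is proved in §3 and the lower one in §4. We first collect some standard facts.

Let $L\succeq0$ be a block matrix, and let $R$ have block rows $R_i$ that vanish for $i\notin J$. The triangle inequality for the seminorm $(\operatorname{tr}R^TLR)^{1/2}$ and the Cauchy–Schwarz inequality give

$$\operatorname{tr}R^TLR\le|J|\sum_{i\in J}\operatorname{tr}R_i^TL_{ii}R_i.\tag{4}$$

Denote by $\mathcal C$ the set of $mk\times mk$ matrices $C\succeq0$ with diagonal blocks $C_{ii}=I_k$.

**LEMMA 1.** (i) *With $D$ ranging over symmetric block diagonal matrices,*

$$2l^*=\max_{C\in\mathcal C}\langle S,C\rangle=\min_{D\succeq S}\operatorname{tr}D .$$

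(ii) *From $k\times k$ matrices $Z_i$ with $\|Z_i\|\le1$ one can compute, by $m$ singular value decompositions, orthogonal matrices $Y_i$ with $g(Y)\ge g(Z)$.*

(iii) *Every symmetric $mk\times mk$ matrix with zero diagonal blocks is the matrix $S$ of a problem with $n=mk$. Also, $K(m,k)$ is nondecreasing in $m$.*

*Proof.* (i) The maximum and the minimum are dual semidefinite programs, and both are strictly feasible. Hence they are attained and equal. If $D\succeq S$, then all $\lambda_i(-D)$ are nonpositive, so $2l(-D)\le\operatorname{tr}D$. If $C\in\mathcal C$, then $0\preceq C/m\preceq I$ by (4), and $\operatorname{tr}(C/m)=k$. Therefore

$$m\sum_{i=1}^k\lambda_i(X)\ge\langle S+X,C\rangle=\langle S,C\rangle+\operatorname{tr}X,$$

that is, $2l(X)\ge\langle S,C\rangle$ for every $X$.

(ii) As a function of $Z_i$ alone, $g$ equals $\langle Z_i,\sum_{j\ne i}S_{ij}Z_j\rangle$ plus a constant. Its maximum over $\|Z_i\|\le1$ is attained at an orthogonal polar factor of $\sum_{j\ne i}S_{ij}Z_j$. Make this replacement for $i=1,\dots,m$ in turn. This is one sweep of the algorithm of [14].

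(iii) Take for $A_i$ the block columns of $(S+\|S\|I)^{1/2}$. For the last assertion, appending a zero matrix to the data changes neither $g^*$ nor, by (i), $l^*$. $\square$

## 3. Upper bounds

From now on $G$ denotes a $k\times k$ matrix with independent $N(0,1/k)$ entries, and

$$q_k(x)=\mathbb E\big[\|G\|^2\,\mathbf 1\{\|G\|^2>x\}\big].$$

Given $C\in\mathcal C$ and $x\ge1$, consider the following procedure.

1. Draw an $mk\times k$ matrix $W$ with independent $N(0,C/k)$ columns. Then $\mathbb EWW^T=C$, and each block $W_i$ is distributed as $G$.
2. Let $J=\{i:\|W_i\|^2>x\}$. Put $Z_i=0$ for $i\in J$ and $Z_i=W_i$ otherwise.
3. Apply Lemma 1(ii) to $Z/\sqrt x$ if $g(Z)\ge0$, and to the zero matrix otherwise. Call the result $Y$.

Gaussian matrices are used for rounding in [2], and truncation is the usual tool for indefinite forms [11], [5], [4]. To obtain the sharp constant we need an analysis that allows almost $\sqrt m$ blocks to be discarded.

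**THEOREM 2.** *Let $x\ge1$ and $\zeta\ge0$, and let $C\in\mathcal C$ satisfy $\langle S,C\rangle\ge2(1-\zeta)l^*$. Then the procedure returns orthogonal matrices with*

$$\mathbb E\,g(Y)\ge\frac{1-2\zeta-\sqrt{3m}\,q_k(x)}{x}\;l^*.\tag{5}$$

*In particular, $K(m,k)\le x/(1-\sqrt{3m}\,q_k(x))$ whenever the denominator is positive.*

*Proof.* Let $D=\operatorname{diag}(D_1,\dots,D_m)$ attain the minimum in Lemma 1(i), and put $L=D-S\succeq0$. Then $D_i=L_{ii}\succeq0$. Define the nonnegative random variables

$$w_i=\operatorname{tr}W_i^TD_iW_i,\qquad w=\sum_{i=1}^mw_i,\qquad v=\sum_{i\in J}w_i,\qquad u=\operatorname{tr}W^TLW .$$

We have $\mathbb Ew=\operatorname{tr}D=2l^*$ and $\mathbb Eu=\operatorname{tr}D-\langle S,C\rangle\le\zeta\operatorname{tr}D$.

Applying (4) to $R=W-Z$ gives

$$\operatorname{tr}Z^TLZ\le2u+2\operatorname{tr}R^TLR\le2u+2|J|v .$$

Since $\operatorname{tr}Z^TDZ=w-v$ and $v\le|J|v$, it follows that $2g(Z)\ge w-2u-3|J|v$. By step 3,

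$$2x\,g(Y)\ge\max\{2g(Z),0\}\ge w-2u-\min\{w,3|J|v\}\ge w-2u-\sqrt{3|J|wv}.\tag{6}$$

Fix $i$ and $j$, not necessarily distinct, and write $q=q_k(x)$. By Gaussian regression, $W_i=C_{ij}W_j+N$, where $N$ is centered and independent of $W_j$, and $\mathbb ENN^T=I-C_{ij}C_{ij}^T$. We have $W_jW_j^T\preceq\|W_j\|^2I$, and $\mathbb P(j\in J)\le q$ because $x\ge1$. Hence

$$\mathbb E\big[W_iW_i^T\mathbf 1\{j\in J\}\big]\preceq qC_{ij}C_{ij}^T+q(I-C_{ij}C_{ij}^T)=qI .$$

Thus $\mathbb E[w_i\mathbf 1\{j\in J\}]\le q\operatorname{tr}D_i$. Summing over $i=j$, and then over all pairs $i,j$, we obtain

$$\mathbb Ev\le q\operatorname{tr}D,\qquad\mathbb E\big[|J|w\big]\le mq\operatorname{tr}D .$$

By the Cauchy–Schwarz inequality, the square root in (6) has expectation at most $\sqrt{3m}\,q\operatorname{tr}D$. This proves (5). The last assertion is the case $\zeta=0$. $\square$

We next estimate the tail of $\|G\|^2$. For fixed $x$ and $k\to\infty$, its exponential rate $\Phi(x)/2$ is known [8]. We need estimates that are uniform in $x$ and $k$, and derive them from two classical facts (see [7]).

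First, the unordered eigenvalues of $kG^TG$ have on $(0,\infty)^k$ the density

$$z_k^{-1}\prod_i t_i^{-1/2}e^{-t_i/2}\prod_{i<j}|t_i-t_j|,\qquad z_k=2^{k^2/2}\prod_{j=1}^k\frac{\Gamma(1+j/2)\Gamma(j/2)}{\Gamma(3/2)}.\tag{7}$$

Second, the singular values of a standard Gaussian $r\times r$ matrix are distributed as those of a bidiagonal matrix with independent entries, having diagonal $\chi_r,\dots,\chi_1$ and subdiagonal $\chi_{r-1},\dots,\chi_1$. We call this the bidiagonal model.

**LEMMA 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $x>4$, the density $p_k$ of $\|G\|^2$ satisfies*

$$c_1\le\frac{p_k(x)}{k^{1/2}x^{-3/2}e^{-k\Phi(x)/2}}\le c_2\,e^{2/(x-4)}.\tag{8}$$

*Proof.* Let $G'$ be a $(k-1)\times(k-1)$ matrix with independent $N(0,1/k)$ entries, and put

$$\Psi=\mathbb E\big[\det(xI-G'^TG')\,\mathbf 1\{\|G'\|^2<x\}\big],$$

with $\Psi=1$ if $k=1$. Separating the largest eigenvalue in (7) and using Stirling's formula, we find

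$$p_k(x)=\frac{\sqrt\pi\,(k/2)^{k-1/2}}{\Gamma(k/2)^2}\,x^{-1/2}e^{-kx/2}\,\Psi\asymp k^{1/2}x^{-1/2}e^{k(1-x/2)}\,\Psi .$$

Write $x=2+2\cosh\theta$ with $\theta>0$. By (1), $1-x/2+\theta+e^{-\theta}=-\Phi(x)/2$. It therefore suffices to find a number $\Pi$ such that

$$\Pi\asymp x^{-1}e^{k(\theta+e^{-\theta})},\qquad\Pi\le\Psi\le2e^{2/(x-4)}\Pi.\tag{9}$$

For $k=1$ we may take $\Pi=1$, since $x\asymp e^\theta$.

Let $k\ge2$, $N=2k-2$ and $s=\sqrt x$. Let $T$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and independent off-diagonal entries $b_j=\chi_{\lceil j/2\rceil}/\sqrt k$, $1\le j<N$. By the bidiagonal model, its eigenvalues are distributed as the singular values of $G'$ together with their negatives. The leading principal minors of $sI-T$ satisfy

$$P_0=1,\qquad P_1=s,\qquad P_{j+1}=sP_j-b_j^2P_{j-1}.$$

Put $\hat P_j=P_j\mathbf 1\{P_1,\dots,P_j>0\}$. By Sylvester's criterion, $\Psi=\mathbb E\hat P_N$.

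Set $\beta_j=\mathbb Eb_j^2=\lceil j/2\rceil/k$ for $1\le j<N$, and set $\beta_0=0$, $\beta_N=1$. This sequence is nondecreasing. The function

$$\omega(\beta)=\tfrac12\big(s+\sqrt{s^2-4\beta}\big)$$

satisfies $\omega=s-\beta/\omega$. It decreases on $[0,1]$ from $s$ to $e^{\theta/2}\ge s/2$. Define

$$\Pi=s\prod_{j=1}^{N-1}\omega(\beta_j).$$

Comparison of a monotone sum with an integral gives

$$\Pi\asymp\prod_{r=1}^{k-1}\omega(r/k)^2\asymp x^{-1}\exp\Big(2k\int_0^1\log\omega(\beta)\,d\beta\Big).$$

Since $\beta=\omega(s-\omega)$, integration by parts shows that the integral equals

$$\log\omega(1)+\tfrac12(s-\omega(1))^2=\tfrac12(\theta+e^{-\theta}).$$

This is the first relation in (9).

For the lower estimate of $\Psi$, observe that $\hat P_{j+1}\ge s\hat P_j-b_j^2\hat P_{j-1}$. Indeed, the right side equals $P_{j+1}$ if $P_1,\dots,P_j>0$, and is nonpositive otherwise. As $b_j$ is independent of $\hat P_{j-1}$, the numbers $u_j=\mathbb E\hat P_j$ satisfy

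$$u_{j+1}\ge su_j-\beta_ju_{j-1},\qquad u_1=\omega(\beta_0)u_0 .$$

If $u_j\ge\omega(\beta_{j-1})u_{j-1}$, then $u_{j-1}\le u_j/\omega(\beta_j)$, and so $u_{j+1}\ge\omega(\beta_j)u_j$. By induction, $\Psi\ge\Pi$.

For the upper estimate, let $\bar T$ be obtained from $T$ by replacing each $b_j$ by $\sqrt{\beta_j}$. For $E\subset\{1,\dots,N\}$, let $\Delta(E)$ be the corresponding principal minor of $sI-\bar T$, with $\Delta(\emptyset)=1$. This minor factors over the maximal intervals of $E$. Since $\beta_j\le1$, the three-term recurrence, run in either direction, gives by induction

$$\Delta(E)\ge e^{\theta/2}\Delta(E\setminus\{j\})>0\quad\text{if $E$ is an interval with endpoint $j$.}\tag{10}$$

If $E'$ is an interval ending at $j$ and $E''$ is an interval starting at $j+1$, then

$$\Delta(E'\cup E'')=\Delta(E')\Delta(E'')-\beta_j\Delta(E'\setminus\{j\})\Delta(E''\setminus\{j+1\}).$$

Together with (10), this shows that every set $E$ containing $j$ and $j+1$ satisfies

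$$\Delta(E)\ge(e^\theta-1)\,\Delta(E\setminus\{j,j+1\}).\tag{11}$$

Expanding the determinant $P_N$ in the centered variables $\beta_j-b_j^2$, we get

$$P_N=\sum_H\Delta(E_H)\prod_{j\in H}(\beta_j-b_j^2).$$

Here $H$ runs over the subsets of $\{1,\dots,N-1\}$ with no two consecutive elements, and $E_H$ is the complement of $\bigcup_{j\in H}\{j,j+1\}$. The terms of this sum are orthogonal in $L^2$. Moreover,

$$\sum_j\operatorname{Var}b_j^2=\frac{2(k-1)^2}{k^2}\le2,\qquad(e^\theta-1)^2=e^\theta(x-4)\ge x-4 .$$

Writing $\Delta_0=\Delta(\{1,\dots,N\})$ and using (11) repeatedly, we obtain

$$\Psi^2\le\mathbb EP_N^2\le\Delta_0^2\prod_j\Big(1+\frac{\operatorname{Var}b_j^2}{x-4}\Big)\le\Delta_0^2\,e^{2/(x-4)}.\tag{12}$$

It remains to compare $\Delta_0$ with $\Pi$. Put $t_{N+1}=1$ and

$$t_j=\Delta(\{j,\dots,N\})-e^{-\theta/2}\Delta(\{j,\dots,N-1\}),\qquad1\le j\le N .$$

By (10), $t_j\ge(1-e^{-\theta})\Delta(\{j,\dots,N\})>0$. Also $t_N=\omega(\beta_N)t_{N+1}$, and $t_j=st_{j+1}-\beta_jt_{j+2}$ for $j<N$. If $t_{j+1}\le\omega(\beta_{j+1})t_{j+2}$, then $t_{j+2}\ge t_{j+1}/\omega(\beta_j)$, and so $t_j\le\omega(\beta_j)t_{j+1}$. Downward induction gives $t_1\le\Pi$. Hence

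$$\Delta_0\le\frac{\Pi}{1-e^{-\theta}}\le\big(1+(x-4)^{-1/2}\big)\Pi\le2e^{1/(x-4)}\Pi .$$

With (12), this completes the proof of (9). $\square$

*Proof of the upper estimate in Theorem 1.* For $t\ge x>4$, convexity gives $\Phi(t)\ge\Phi(x)+(t-x)\sqrt{1-4/x}$. Integrating $t\,p_k(t)$ and using (8), we get

$$q_k(x)\le\frac{2c_2\,e^{2/(x-4)}}{\sqrt{k(x-4)}}\,e^{-k\Phi(x)/2}\le2c_2\exp\Big(\frac3{x-4}-\frac{k\Phi(x)}2\Big).\tag{13}$$

Let $m$ be large, and put $\tau=\log m$, $\delta=2(\log\tau)/\tau$ and $x=(1+\delta)\kappa$. Since $\Phi$ is convex and $\Phi(4)=0$,

$$\frac{k\Phi(x)}2\ge\frac\tau2\cdot\frac{x-4}{\kappa-4}=\frac\tau2+\log\tau+\frac{4\log\tau}{\kappa-4}.$$

The last term exceeds $3/(x-4)$. Thus (13) gives $\sqrt m\,q_k(x)\le2c_2/\tau$, and Theorem 2 yields

$$K(m,k)\le\frac{(1+\delta)\kappa}{1-2\sqrt3\,c_2/\tau}.$$

This is the upper estimate in (3). $\square$

Notice that taking $\zeta=1/\log m$ in (5) affects only the constant $c$. An approximate solution of the semidefinite program, one Gaussian sample and one sweep of Ten Berge's algorithm therefore achieve this guarantee in expectation.

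## 4. Lower bounds

Our examples use a quadratic form that rewards the range of a frame and heavily penalizes its orthogonal complement. Wu and Yang [15, §5] use a form of this kind for $k=1$. Repeating variables in order to remove the diagonal is a device from [1]. In the matrix case we must also control all $k\times k$ covariance matrices at once, with a number of blocks that does not depend on $k$.

We use two standard Gaussian estimates.

(G1) If $f$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\Lambda^2$ and $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/(2\Lambda^2)}$ for $t>0$ [3, Theorems 3.20 and 5.6].

(G2) For a standard Gaussian $r\times r'$ matrix with $r\ge r'$ and for $t>0$, each of the events $\sigma_{\max}>\sqrt r+\sqrt{r'}+t$ and $\sigma_{\min}<\sqrt r-\sqrt{r'}-t$ has probability at most $e^{-t^2/2}$ [6, Theorem II.13].

Distances below are Frobenius distances. The squared distance from a $k\times k$ matrix with singular values $\sigma_j$ to the ball $\{Z:\|Z\|\le\sqrt x\}$ is $\sum_j(\sigma_j-\sqrt x)_+^2$. Put

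$$\eta_k(x)=\frac1k\,\mathbb E\sum_{j=1}^k\big(\sigma_j(G)-\sqrt x\big)_+^2 .$$

Throughout this section $\tau=\log m$ and $\varepsilon=1/\tau$.

**THEOREM 3.** *Let $m$ exceed a suitable absolute constant, and let $k\ge1$. If $1\le x\le2\tau$ and $\eta_k(x)\ge\tau^6/\sqrt m$, then*

$$K(m,k)\ge(1-11\varepsilon)\,x .$$

*Proof.* Put

$$M=\lfloor\sqrt m\rfloor,\qquad d=\lceil\tau^3\rceil,\qquad\eta=\tau^6/\sqrt m,\qquad R=\sqrt{Mk\eta}.$$

Then $M\eta\ge\tau^6/2$. Let $F$ be an $Mk\times dk$ matrix with independent $N(0,1/k)$ entries and with block rows $F_1,\dots,F_M$ of size $k\times dk$. Apply (G2) with $t=\sqrt{2\tau k}$ to $\sqrt kF$ and to each $\sqrt kF_a^T$. For large $m$, with probability at least $1-(M+2)/m$,

$$(1-\varepsilon)\sqrt M\le\sigma_{\min}(F)\le\|F\|\le(1+\varepsilon)\sqrt M,\qquad\max_a\|F_a\|\le(1+2\varepsilon)\sqrt d.\tag{14}$$

Let $\mathcal Z$ be the set of $Mk\times k$ matrices all of whose $k\times k$ blocks have norm at most $\sqrt x$. Let

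$$\mathcal B=\{B\in\mathbb R^{dk\times k}:\ \|B\|_F^2\ge k,\ \|B\|\le2\sqrt x\},\qquad\rho_B=\operatorname{dist}(FB,\mathcal Z).$$

We first show that $F$ can be chosen to satisfy both (14) and

$$\rho_B\ge R/4\quad\text{for all }B\in\mathcal B.\tag{15}$$

Fix $B\in\mathcal B$ and put $\Sigma=B^TB$. Each $F_aB$ is distributed as $G\Sigma^{1/2}$. Hence $\mathbb E\rho_B^2=M\psi(\Sigma)$, where

$$\psi(\Sigma)=\mathbb E\operatorname{tr}\varphi(G\Sigma G^T),\qquad\varphi(t)=(\sqrt t-\sqrt x)_+^2 .$$

The function $\varphi$ is nondecreasing and convex, since $\varphi'(t)=(1-\sqrt{x/t})_+$. Therefore $\psi$ is convex on the positive semidefinite cone. It is also invariant under orthogonal conjugation. Averaging over conjugates and using $\operatorname{tr}\Sigma\ge k$, we get

$$\psi(\Sigma)\ge\psi\big(k^{-1}(\operatorname{tr}\Sigma)I\big)\ge\psi(I)=k\eta_k(x).$$

Thus $\mathbb E\rho_B^2\ge R^2\ge k\tau^6/2$.

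As a function of $\sqrt kF$, the distance $\rho_B$ is Lipschitz with $\Lambda^2=\|B\|^2/k\le8\tau/k$. The variance bound in (G1) gives $\mathbb E\rho_B\ge3R/4$ for large $m$. The tail bound then gives

$$\mathbb P(\rho_B\le R/2)\le\exp\Big(-\frac{kR^2}{256\tau}\Big)\le\exp\Big(-\frac{k^2\tau^5}{512}\Big).$$

The set $\mathcal B$ lies in a Euclidean ball of radius $2\sqrt{xk}$ in dimension $dk^2$. By the usual volume bound, it contains a net of mesh $\sqrt{k\eta}/8$ with at most

$$\big(1+32\sqrt{x/\eta}\big)^{dk^2}\le m^{dk^2}\le\exp(2k^2\tau^4)$$

points. For large $m$, a union bound shows that with positive probability (14) holds and $\rho_B>R/2$ at every point of the net. Since

$$|\rho_B-\rho_{B'}|\le\|F\|\,\|B-B'\|_F\le2\sqrt M\,\|B-B'\|_F,$$

such an $F$ satisfies (15). We fix it.

Let $P$ be the orthogonal projector onto the range of $F$, and put

$$Q=P-\mu(I-P),\qquad\mu=16x/\eta .$$

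We claim that

$$\operatorname{tr}Z^TQZ\le(1+\varepsilon)^2Mk\quad\text{for all }Z\in\mathcal Z.\tag{16}$$

Write $PZ=FB$. Since $\|Z\|\le\sqrt{Mx}$, (14) gives $\|B\|\le2\sqrt x$. If $\|B\|_F^2<k$, then $\operatorname{tr}Z^TQZ\le\|FB\|_F^2\le(1+\varepsilon)^2Mk$. Otherwise $B\in\mathcal B$, and (15) gives

$$\operatorname{tr}Z^TQZ=\|PZ\|_F^2-\mu\|Z-FB\|_F^2\le Mkx-\mu R^2/16=0 .$$

This proves (16).

We now define a Procrustes problem with $M^2\le m$ matrices, indexed by pairs $(a,b)\in\{1,\dots,M\}^2$. By Lemma 1(iii) it suffices to specify $S$. Its diagonal blocks are zero, and

$$S_{(a,b),(a',b')}=M^{-2}Q_{aa'}\quad\text{for }(a,b)\ne(a',b').$$

For orthogonal matrices $Y_{(a,b)}$, put $\bar Y_a=M^{-1}\sum_bY_{(a,b)}$. Then $\sqrt x\,\bar Y\in\mathcal Z$. By (16) and $Q\succeq-\mu I$,

$$2g(Y)=\operatorname{tr}\bar Y^TQ\bar Y-\frac{\operatorname{tr}Q}M\le\frac{(1+\varepsilon)^2Mk}{x}+\mu k .$$

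Here $\mu x/M=16x^2/(M\eta)\le128\tau^{-4}\le\varepsilon$ for large $m$. Hence

$$2g^*\le(1+4\varepsilon)Mk/x.\tag{17}$$

To estimate $l^*$, put $V=F/((1+2\varepsilon)\sqrt d)$. Then $QV=V$. By (14), the block rows satisfy $\|V_a\|\le1$, and

$$\|V\|_F^2\ge\Big(\frac{1-\varepsilon}{1+2\varepsilon}\Big)^2Mk\ge(1-6\varepsilon)Mk .$$

Let $C$ have identity diagonal blocks and off-diagonal blocks $C_{(a,b),(a',b')}=V_aV_{a'}^T$. It is the sum of a Gram matrix and a block diagonal matrix with blocks $I-V_aV_a^T\succeq0$, so it is feasible in Lemma 1(i). Since $Q_{aa}\preceq I$,

$$2l^*\ge\langle S,C\rangle=\operatorname{tr}V^TQV-\frac1M\sum_a\operatorname{tr}V_a^TQ_{aa}V_a\ge\|V\|_F^2-k\ge(1-7\varepsilon)Mk .$$

Comparison with (17) gives $K(m,k)\ge K(M^2,k)\ge(1-11\varepsilon)x$. $\square$

*Proof of the lower estimate in Theorem 1.* Let $m$ be large. By (2), $\kappa\le2\tau$. It suffices to find $x\in[1,\kappa]$ with

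$$x\ge\big(1-O(\tau^{-1}\log\tau)\big)\kappa,\qquad\eta_k(x)\ge\tau^6/\sqrt m,$$

and then to apply Theorem 3.

Suppose first that $k\le\tau^3$. Define $y\in(4,\kappa)$ by $k\Phi(y)=\tau-30\log\tau$. The function $\Phi(t)/t$ is increasing, so

$$\frac y\kappa\ge\frac{\Phi(y)}{\Phi(\kappa)}=1-\frac{30\log\tau}\tau .$$

Integrating the lower bound in (8) over $[y,y+1/k]$ and using $\Phi'\le1$, we find

$$\mathbb P(\|G\|^2>y)\ge c_1e^{-1/2}k^{-1/2}(y+1)^{-3/2}\,\frac{\tau^{15}}{\sqrt m}.$$

Take $x=(1-\varepsilon)^2y$. Keeping only the largest singular value in $\eta_k(x)$, we obtain, with an absolute constant $c_3>0$,

$$\eta_k(x)\ge\frac{\varepsilon^2y}k\,\mathbb P(\|G\|^2>y)\ge\frac{c_3\tau^8}{\sqrt m}\ge\frac{\tau^6}{\sqrt m}.$$

Suppose now that $k>\tau^3$. Then $\Phi(\kappa)<\varepsilon^2$, whereas $\Phi(4+\varepsilon)\asymp\varepsilon^{3/2}$. Hence $\kappa\le4+\varepsilon$, and $x=(2-4\varepsilon)^2$ satisfies $x\ge(1-5\varepsilon)\kappa$. Put

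$$r=\lceil\tau\rceil,\qquad h=\lfloor\varepsilon k/r\rfloor\ge\varepsilon^2k/4 .$$

Let $U$ be the $k\times k$ block diagonal matrix whose first $h$ blocks are $r\times r$ with all entries $1/r$, and whose remaining entries are zero. It is an orthogonal projector of rank $h$. Thus $\|U\|_F=\sqrt h$ and $\langle U,Z\rangle\le h\|Z\|$ for every $Z$.

Let $B$ be the bidiagonal model of $G$. In its leading $hr\times hr$ submatrix, each diagonal or subdiagonal entry has the form $\chi_\nu/\sqrt k$ with $\nu\ge k-hr+1$. By the variance bound in (G1), $\mathbb E\chi_\nu\ge\sqrt{\nu-1}$. Each such entry therefore has mean at least $\sqrt{1-\varepsilon}\ge1-\varepsilon$. Each block of $U$ meets $2r-1$ of these entries, so

$$\mathbb E\langle U,B\rangle\ge h(2-1/r)(1-\varepsilon)\ge h(2-3\varepsilon).$$

The distance from $B$ to $\{Z:\|Z\|\le\sqrt x\}$ is at least $(\langle U,B\rangle-h\sqrt x)/\sqrt h$. Its expectation is thus at least $\varepsilon\sqrt h$. By Jensen's inequality,

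$$\eta_k(x)\ge\frac{\varepsilon^2h}k\ge\frac{\varepsilon^4}4\ge\frac{\tau^6}{\sqrt m}.$$

This completes the proof of Theorem 1. $\square$

## 5. Numerical values and consequences

If $m\to\infty$ and $(\log m)/k\to\alpha<\infty$, Theorem 1 shows that $K(m,k)\to\Phi^{-1}(\alpha)$. Table 1 lists some values obtained from (1).

TABLE 1. *The limiting worst-case ratio.*

| $\alpha$ | 0 | 0.114 | 0.311 | 0.830 | 2.131 | 3.619 | 12.114 |
|---|---|---|---|---|---|---|---|
| $\lim K(m,k)$ | 4 | 4.5 | 5 | 6 | 8 | 10 | 20 |

We close with five observations.

(a) For all $m\ge2$ and $k\ge1$,

$$K(m,k)\asymp1+\frac{\log m}k .$$

For large $m$ this follows from (2) and (3). For bounded $m$ it follows from $K\ge1$ and monotonicity in $m$. If $k=o(\log m)$, then $K(m,k)\sim(\log m)/k$, because $\Phi(x)\sim x$ as $x\to\infty$.

(b) For every fixed $m$, Theorem 2 and (13) give $\limsup_{k\to\infty}K(m,k)\le4$. By Theorem 1, no smaller constant serves for all $m$.

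(c) Ten Berge's bound $d^*$, the sum of the singular values of all $S_{ij}$ with $i<j$, has no comparable guarantee. If $S_{ij}=-I_k$ for $i\ne j$, then $d^*=km(m-1)/2$, while $D=I$ in Lemma 1(i) gives $l^*\le km/2$. Hence $d^*/g^*$ can be at least $m-1$ for every $k$.

(d) The order of the error term in (3) cannot be improved uniformly in $k$. Indeed, $\kappa(m,1)\ge\log m$ by (2), whereas $K(m,1)\le\log m-\log\log m+O(1)$ by [15, Theorem 5.1].

(e) The upper bounds hold for every number of rows $n$, but the examples of §4 use $n$ as large as $mk$. We have not determined the worst ratio when $n$ is restricted to be much smaller.
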